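\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\T}{\mathcal T}
\newcommand{\tod}{\stackrel{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{assume}[1]{\par\medskip\noindent{\bf Assumption #1:}}{\hfill$\Box$\par\medskip}
\newenvironment{proof}{\par\noindent{\sc Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The worst case cost of imposing the true rank in reduced rank regression with integrated regressors}
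\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper it is asked whether a correct rank restriction can do harm in a regression containing both stationary and I(1) regressors. At every fixed parameter the rank restricted estimator is, at the $\sqrt T$ scale, asymptotically normal and at least as accurate as least squares. This is shown not to hold uniformly, even if the rank is known, the nonzero singular values stay away from zero and the unit roots are exact. All limit laws along convergent parameter sequences are derived. The worst case ratio of mean squared errors is then determined to leading order in the number $k$ of common trends involved. It reaches $k/4$ for a single coefficient and $4k^2/27$ for a linear combination of coefficients, and both constants are sharp. A change of one weighting matrix gives an estimator that keeps the pointwise gain and is uniformly no worse than least squares. The fully modified correction has the same effect.
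\end{abstract}

\section{Introduction}
The object of this paper is the regression
\begin{equation}\label{eq:model}
y_t = b z_t^r + b_u z_t^u + u_t, \qquad t=1,\dots,T,
\end{equation}
where $y_t\in\mR^s$, $z_t^r\in\mR^{m_r}$, the matrix $b$ has known rank $n$ with $1\le n<\min(s,m_r)$, and $b_u$ is free. Both groups of regressors may mix integrated and stationary components. Reduced rank regression (RRR) uses the information on the rank, while ordinary least squares (OLS) ignores it. The question is whether using it can make the estimates worse, and by how much.

For stationary regressors the limit theory is given by Reinsel and Velu (1998) and Anderson (1999), and for cointegrated autoregressions by Johansen (1995) and Anderson (2002). Bauer (2012) treats \eqref{eq:model} in general. His analysis brings in a second rank, the rank $c_y=c_y(b)$ of the block of $b$ that multiplies the integrated directions of $z_t^r$. In the Johansen model $c_y=0$ by construction, whereas in \eqref{eq:model} it is free. All these results point the same way. The limit of $\sqrt T(\hat\beta_{RRR}-b)$ is a projection of the Gaussian limit of $\sqrt T(\hat\beta_{OLS}-b)$, so at this scale the restriction never hurts. Unit root distributions enter only at order $T^{-1}$, and the fully modified (FM) correction of Phillips (1995) leaves the $\sqrt T$ limit unchanged.

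These statements hold $b$ fixed. However, $c_y$ is not continuous on the set of matrices of rank $n$, and the coordinates used in the fixed parameter theory degenerate where it jumps. To see the consequence let $z_t^r=[x_t,w_t]'$ with $x_t$ integrated and $w_t$ stationary, and let
\begin{equation}\label{eq:ex}
b_T=\begin{bmatrix}1\\0\end{bmatrix}\begin{bmatrix}gT^{-1/2}&1\end{bmatrix}.
\end{equation}
At this size of the loading the two regressors explain comparable shares of the variance of $y_t$. The first equation reveals the index $gT^{-1/2}x_t+w_t$, and RRR in effect regresses the second equation on it. With standardized variables the scaled error in the $(2,2)$ entry of $b_T$ tends to
\begin{equation}\label{eq:exlim}
\frac{g\int W\,dU_2+Z_2}{g^2\int W^2+1}.
\end{equation}
Here $W$ and $U_2$ are the Brownian motions generated by $\Delta x_t$ and $u_{t,2}$, and the standard normal variable $Z_2$ is the limit for OLS. The restriction thus moves a unit root term into the coefficient of a stationary regressor, and raises its order from $T^{-1}$ to $T^{-1/2}$. The denominator in \eqref{eq:exlim} reduces the variance, while the numerator adds a bias. The main goal of the paper is to find the worst possible balance of these two effects.

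The closest general results are those of Nagaraj and Fuller (1991) and Moon and Schorfheide (2002), who study nonlinear restrictions linking coefficients with different rates of convergence, again at a fixed parameter. Other work on the fragility of cointegration methods concerns roots close to one (Elliott, 1998; Holberg and Ditlevsen, 2023) or a misspecified rank (Holberg and Ditlevsen, 2022). Neither is present here. Nor is weak identification, since the loading in \eqref{eq:ex} is of the order of $\sqrt T$ standard errors away from zero.

Several ingredients are known. The bias that is being moved is that of Stambaugh (1999), and its growth with the dimension in unrestricted autoregressions was found by Abadir, Hadri and Tzavalis (1999). Shrinking coefficients are a familiar way of balancing predictive regressions (Phillips, 2015). Worst cases are obtained from subsequences as in Andrews, Cheng and Guggenberger (2020). The proofs combine series expansions of Brownian motion (cf.\ Phillips, 1998) with the resolvent method of Marchenko and Pastur (1967) and Silverstein and Bai (1995). Random matrix methods were applied to cointegration tests by Onatski and Wang (2018).

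The paper adds the following to this literature:
\begin{itemize}
\item All limit laws of the RRR estimator along convergent sequences of rank $n$ matrices are found. They are indexed by subspaces, and the fixed parameter laws arise from those subspaces that split into an integrated and a stationary part.
\item For every linear function of $b$ that OLS estimates at rate $\sqrt T$, the worst case mean squared error of RRR relative to OLS is given by an explicit formula, up to a remainder that is controlled as the number of common trends grows. The ratio is unbounded. With an intercept it can exceed one already in example \eqref{eq:ex}.
\item Two rank restricted estimators are shown to keep the fixed parameter gain while being uniformly no worse than OLS.
\end{itemize}

Section~\ref{sec:algo} defines the estimators and section~\ref{sec:res} states the theorems. They are evaluated for particular models in section~\ref{sec:spec}, and section~\ref{sec:concl} concludes. Appendix~\ref{app:A} contains the proofs and Appendix~\ref{app:B} lists the symbols.

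\section{Estimation Algorithms}\label{sec:algo}
The regression may be run without deterministic terms, with an intercept, or with an intercept and a linear trend. The results cover all three cases unless stated otherwise. Let $y_t^\pi$ and $z_t^\pi$ be the residuals of $y_t$ and $z_t^r$ after regression on $z_t^u$ and the deterministic terms. With $\la a_t,c_t\ra=T^{-1}\sum_{t=1}^Ta_tc_t'$ put
$$
\hat M=\la z_t^\pi,z_t^\pi\ra,\qquad \hat\beta_{OLS}=\la y_t^\pi,z_t^\pi\ra\hat M^{-1},\qquad
\hat\Sigma=\la y_t^\pi,y_t^\pi\ra-\hat\beta_{OLS}\hat M\hat\beta_{OLS}' .
$$
For a preliminary estimate $\tilde\beta$ and a weight $K>0$ let $\cP(\tilde\beta,K)$ minimize the Frobenius norm
$$
\|\hat\Sigma^{-1/2}(\tilde\beta-\beta)K^{1/2}\|_{Fr}\qquad\text{subject to }\rank\beta\le n .
$$
It is computed by truncating one singular value decomposition (SVD). The RRR estimator is
$$
\hat\beta_{RRR}=\cP(\hat\beta_{OLS},\hat M).
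$$
It is the Gaussian quasi maximum likelihood estimator. As is well known, the same matrix results if $\hat\Sigma$ is replaced by $\la y_t^\pi,y_t^\pi\ra$, which is the form used by Bauer (2012).

Two alternatives are considered. The first caps the weight that any direction of the regressors can receive:
\begin{equation}\label{eq:cap}
\hat\beta_{CAP}=\cP\big(\hat\beta_{OLS},(\hat M^{-1}+a_T^{-1}I)^{-1}\big),\qquad a_T\to\infty,\quad a_T/T\to0 .
\end{equation}
It needs neither kernel estimates nor knowledge of the integrated directions. The second starts from the FM-OLS estimator $\hat\beta^+_{OLS}$ of Phillips (1995):
$$
\hat\beta^+_{RRR}=\cP(\hat\beta^+_{OLS},\hat M).
$$
The idea of truncating FM-OLS is due to Bauer (2012), whose FM-RRR estimator uses a different left weight.

\section{Results}\label{sec:res}
The regressors and the noise are required to satisfy the following condition, which is implied by Assumption P of Bauer (2012).

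\begin{assume}{P}
The process $(\ve_t)_{t\in\mathbb Z}$ is iid with mean zero and finite fourth moments, and $u_t=\Lambda\ve_t$ has nonsingular variance. There are nonsingular matrices $\T_r,\T_u$ such that
$$
\T_rz_t^r=\begin{bmatrix}x_t^r\\w_t^r\end{bmatrix},\qquad \T_uz_t^u=\begin{bmatrix}x_t^u\\w_t^u\end{bmatrix},
$$
where $x_t^r$, $w_t^r$ and $x_t^u$ have dimensions $c_r\ge1$, $m_0=m_r-c_r\ge1$ and $c_u\ge0$. The stacked vectors $x_t=[(x_t^r)',(x_t^u)']'$ and $w_t=[(w_t^r)',(w_t^u)']'$ satisfy $x_0=0$ and
$$
\begin{bmatrix}\Delta x_t\\w_t\end{bmatrix}=\sum_{j=1}^\infty\Psi_j\ve_{t-j},\qquad\sum_{j=1}^\infty j\|\Psi_j\|<\infty .
$$
The long run variance of $\Delta x_t$ and the variance of $w_t$ are nonsingular.
\end{assume}

The law of the regressors and the noise is held fixed, while $b$ varies in the set $\cM_n$ of $s\times m_r$ matrices of rank exactly $n$. The regressors may depend on past noise, but not on $b$. Hence $\hat\beta_{OLS}-b$ does not depend on $b$.

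Nonsingular transformations of $y_t$, $z_t^r$ and $z_t^u$, and subtraction of a linear function of $z_t^u$ from $z_t^r$, lead to coordinates in which $\T_r=I$, $\T_u=I$ and the three variances in Assumption P are identity matrices. These coordinates are used from now on. The estimators transform along with the data, except that $I$ in \eqref{eq:cap} turns into some fixed matrix $\Omega>0$.

Let $U$ and $W=[W_r',W_u']'$ be the standard Brownian motions on $[0,1]$ generated by $u_t$ and $\Delta x_t$, and let
$$
\rho=[\rho_r,\rho_u]=\mE\,U(1)W(1)'
$$
be their correlation matrix. Let $W^\Pi$ be the residual of $W_r$ after projection in $L^2[0,1]$ on $W_u$ and the deterministic terms. Put $S^\Pi=\int W^\Pi(W^\Pi)'$, $N^\Pi=\int dU(W^\Pi)'$ and $D_T=\diag(TI_{c_r},T^{1/2}I_{m_0})$. By the standard theory for unrestricted regressions (Park and Phillips, 1988, 1989), $\hat\Sigma\to I$ in probability and, jointly,
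\begin{equation}\label{eq:ols}
TD_T^{-1}\hat MD_T^{-1}\tod J:=\diag(S^\Pi,I_{m_0}),\qquad
(\hat\beta_{OLS}-b)D_T\tod X:=[N^\Pi(S^\Pi)^{-1},\,Z].
\end{equation}
The $s\times m_0$ matrix $Z$ has iid standard normal entries. It is independent of $(U,W)$, because the martingale differences $u_tw_t'$ and $\ve_t$ are uncorrelated.

The first theorem describes all limits of the restricted estimator. Subspaces are said to converge if their orthogonal projections do.

\begin{theorem}\label{thm:lim}
Let Assumption P hold. Let the true coefficient be $b_T\in\cM_n$, where $b_T\to b\in\cM_n$, and let $P$ be the orthogonal projection on the column space of $b$.

(I) Suppose that the row space of $b_TD_T$ converges to $\cL$. By compactness this can always be achieved along a subsequence. Let the columns of $G=[G_1',G_0']'$, $G_1\in\mR^{c_r\times n}$, be a basis of $\cL$. Then
$$
(\hat\beta_{RRR}-b_T)D_T\tod PX+(I-P)XJG(G'JG)^{-1}G' .
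$$
In particular $\sqrt T(\hat\beta_{RRR}-b_T)\tod[0,Y_{P,\cL}]$, where
\begin{equation}\label{eq:Y}
Y_{P,\cL}=PZ+(I-P)(N^\Pi G_1+ZG_0)(G_1'S^\Pi G_1+G_0'G_0)^{-1}G_0' .
\end{equation}

(II) Every pair of an orthogonal projection $P$ of rank $n$ and an $n$-dimensional subspace $\cL\subset\mR^{m_r}$ occurs for some such sequence.

(III) If $c_y(b_T)=c_y(b)$ for large $T$, then the row spaces converge to a product $\cL_1\times\cL_0\subset\mR^{c_r}\times\mR^{m_0}$ determined by $b$. In this case $Y_{P,\cL}=PZ+(I-P)ZP_0$, where $P_0$ is the orthogonal projection on $\cL_0$.

(IV) If the regression contains an intercept, then
$\mE Y_{P,\cL}=-\frac12(I-P)\rho_r\,\mE[G_1(G'JG)^{-1}G_0']$.
\end{theorem}

Part (III) includes constant sequences, the case treated by Bauer (2012). It also includes every sequence whose limit has the maximal value $c_y(b)=\min(n,c_r)$. New laws therefore appear only near matrices at which $c_y$ drops.

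Now consider a linear function $\theta=\tr(A'b)$, where $A=[A_1,A_0]$ is partitioned like $b$. Its OLS estimator has asymptotic variance $\|A_0\|_{Fr}^2$ at the scale $\sqrt T$. Assume that this is positive, and scale $A$ so that $\|A_0\|_{Fr}=1$. The worst case mean squared error of RRR relative to OLS is then
\begin{equation}\label{eq:kappa}
\kappa(A)=\sup_{\cB}\ \sup_{c>0}\ \limsup_{T\to\infty}\ \sup_{b\in\cB}\ \mE_b\min\big\{c,\ T[\tr A'(\hat\beta_{RRR}-b)]^2\big\},
\end{equation}
where $\cB$ runs through the compact subsets of $\cM_n$. On each $\cB$ the nonzero singular values of $b$ are bounded away from zero. Because of the truncation at $c$, events of vanishing probability play no role. The same expression equals one for OLS. For RRR it is at most one if $\cB$ is restricted to single points, by Theorem~\ref{thm:lim} (III).

Define
\begin{equation}\label{eq:knu}
k=c_u+\min(n,c_r),\qquad \nu=\min(\rank A_0,\ n,\ s-n,\ m_r-n,\ c_r).
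\end{equation}
Thus $k$ is the largest possible number of common trends in $(bz_t^r,z_t^u)$, and $1\le\nu\le k$. For a projection $P$ of rank $n$ let $\gamma_1\ge\dots\ge\gamma_\nu$ be the $\nu$ largest singular values of $\rho_r'(I-P)A_0$, and put
\begin{equation}\label{eq:Phi}
\Phi(A,P)=\max_{\alpha\in[0,1]^\nu}\Big(k-\sum_{i=1}^\nu\alpha_i\Big)\Big(\sum_{i=1}^\nu\gamma_i\sqrt{\alpha_i(1-\alpha_i)}\Big)^2 .
\end{equation}
The main result is the following.

\begin{theorem}\label{thm:main}
There are a numerical sequence $\eta_k\to0$ and a numerical constant $c_0$ such that the following holds for every process satisfying Assumption P and every $A$ with $\|A_0\|_{Fr}=1$.

(I) The worst case ratio satisfies
$$
\big|\kappa(A)-\max_P\Phi(A,P)\big|\le\eta_k\,\nu k .
$$

(II) For every $P$ there is a subspace $\cL$ such that
$$
\mE\big[\tr(A_0'Y_{P,\cL})+\Phi(A,P)^{1/2}\big]^2\le c_0(\nu+\log k).
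$$
\end{theorem}

Since $\sum\gamma_i^2\le1$, one has $\Phi\le\nu k/4$. Section~\ref{sec:spec} shows that the order $\nu k$ is attained. Part (II) says that the loss is then due to bias: along the least favorable sequence the estimate lies about $\Phi^{1/2}$ OLS standard errors away from the truth, with much smaller fluctuations.

The last theorem shows that the loss can be avoided. For the FM estimator its usual limit theory is taken as a hypothesis. Sufficient conditions, including those on kernel and bandwidth, are given by Phillips (1995).

\begin{assume}{F}
The error $\hat\beta^+_{OLS}-b$ does not depend on $b$. Jointly with \eqref{eq:ols},
$(\hat\beta^+_{OLS}-b)D_T\tod X^+:=[\int dU^+(W^\Pi)'(S^\Pi)^{-1},\,Z]$, where $U^+=U-\rho W$.
\end{assume}

\begin{theorem}\label{thm:fix}
Let Assumption P hold. Let $\hat\beta=\hat\beta_{CAP}$, or let Assumption F hold and $\hat\beta=\hat\beta^+_{RRR}$.

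(I) For every fixed $b\in\cM_n$, $\sqrt T(\hat\beta-b)$ has the same limit law as $\sqrt T(\hat\beta_{RRR}-b)$.

(II) Let $\ell$ be a bounded continuous loss function whose sublevel sets are convex and symmetric about zero. For every compact $\cB\subset\cM_n$,
$$
\limsup_{T\to\infty}\ \sup_{b\in\cB}\mE_b\,\ell\big(\sqrt T(\hat\beta-b)\big)\le\lim_{T\to\infty}\mE\,\ell\big(\sqrt T(\hat\beta_{OLS}-b)\big).
$$
In particular the analogue of $\kappa(A)$ for $\hat\beta$ is at most one for all $A$.
\end{theorem}

The three restricted estimators therefore cannot be told apart at the scale $\sqrt T$ for any fixed $b$, although their worst cases differ by an unbounded factor. In the integrated directions the proof gives the uniform error bound $O_P(T^{-1})$ for $\hat\beta^+_{RRR}$, but only $O_P((Ta_T)^{-1/2})$ for $\hat\beta_{CAP}$.

\section{Special Cases}\label{sec:spec}
Take first a single entry of $b$ in the original coordinates, one that OLS does not estimate superconsistently. Then $A_0=af'$ with unit vectors $a$ and $f$, so that $\nu=1$ and $\Phi=\|\rho_r'(I-P)a\|^2k/4+O(1)$. As $P$ varies, $v=(I-P)a$ runs through all solutions of $v'(a-v)=0$. These are the vectors $(a+a_*)/2$ with $\|a_*\|=1$. Hence
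\begin{equation}\label{eq:single}
\kappa(A)=\frac k{16}\max_{\|a_*\|=1}\|\rho_r'(a+a_*)\|^2+o(k).
\end{equation}
Let $\varrho$ be the largest singular value of $\rho_r$ and $a_1$ a corresponding left singular vector. Taking the better of $a_*=\pm a_1$ for the lower bound gives
$$
\varrho^2k/16-o(k)\ \le\ \kappa(A)\ \le\ \varrho^2k/4+o(k),
$$
and the upper bound is attained for $a=a_1$. Every such coefficient is therefore affected, even one in an equation whose own noise is uncorrelated with the trends. The restricted part of the model need not be large: \eqref{eq:single} applies with $s=m_r=2$, $n=1$ and $k-1$ integrated controls in $z_t^u$.

This has a consequence for inference. The interval centered at the RRR estimate with the width of the OLS interval is asymptotically conservative at every fixed $b$. If $\varrho$ is bounded away from zero, Theorem~\ref{thm:main} (II) and Chebyshev's inequality show that its limiting coverage along the least favorable sequence is $O(k^{-1}\log k)$.

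Next let both the function and the process be arbitrary. Extend $\alpha$ in \eqref{eq:Phi} by zeros to $k$ entries, with mean $\bar\alpha$. The Cauchy--Schwarz inequality and concavity give $\Phi\le\max_{\bar\alpha} k^2\bar\alpha(1-\bar\alpha)^2=4k^2/27$. Equality holds in the following model. Let $c_u=0$, $n=c_r=m_0=k$ and $s=2k$. Let $\Delta x_t$ consist of the last $k$ components of $u_{t-1}$, and let $w_t$ be independent white noise. For $A_0=k^{-1/2}[0,I_k]'$ and $P=\diag(I_k,0)$ one has $\nu=k$ and $\gamma_i=k^{-1/2}$, and $\alpha_i=1/3$ attains the bound. Thus the supremum over all models with a given $k$ is
$$
\sup\kappa(A)=\Big(\frac4{27}+o(1)\Big)k^2 .
$$
The construction in the proof gives $b_T=[I_k,0]'\,[\,4\sqrt{k/(3T)}\,I_k,\ I_k\,]$ as an asymptotically least favorable sequence.

As a third case return to example \eqref{eq:ex}, where $k=1$. Let $\varrho$ now be the correlation of $U_2$ and $W$. Write $\bar W$ for $W$ corrected for the deterministic terms, $S=\int\bar W^2$ and $N=\int\bar W\,dW$. By \eqref{eq:Y} the limiting mean squared error for the $(2,2)$ entry, relative to OLS, is
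$$
\mathcal R(g)=\mE\,\frac{1+g^2(N^\Pi)^2}{(1+g^2S)^2}=\mE\,\frac{1+g^2(\varrho^2N^2+(1-\varrho^2)S)}{(1+g^2S)^2}.
$$
Here the deterministic terms decide the outcome.

Without deterministic terms $\mathcal R(g)\le1$ for all $g$ and $\varrho$. Indeed, the function $\varphi(m,v)=(1+v)^{-1}+m^2(1+v)^{-2}$ dominates $(1+m^2)(1+v)^{-2}$ and satisfies $\varphi_v+\frac12\varphi_{mm}\le0$. Evaluated at the martingale $g\int_0^tW\,dU_2$ and its quadratic variation, it is therefore a nonnegative supermartingale starting at one.

In the other two cases $N=\frac12(\bar W(1)^2-\bar W(0)^2-1)$. Let $\zeta_i=\int p_i\,dW$, where $p_0,p_1,\dots$ are the orthonormal Legendre polynomials on $[0,1]$. Then $\bar W(1)+\bar W(0)=\zeta_1/\sqrt3$. With an intercept and a trend, $\bar W(1)-\bar W(0)=\zeta_2/\sqrt5$, so $\mE N^2=4/15$, and $\mE S=1/15$. Hence
$$
\mathcal R(g)=1+\frac{3\varrho^2-1}{15}\,g^2+O(g^4),
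$$
and the true restriction does harm for small $g\ne0$ as soon as $\varrho^2>1/3$.

With an intercept only, $N=-\frac12+\zeta_0\zeta_1/\sqrt{12}$, $\mE S=1/6$ and $\mE S^2=1/20$. For $\varrho=1$ the coefficient $\mE N^2-2\mE S$ of $g^2$ vanishes. As a quadratic form in the $\zeta_i$, $S$ has the coefficients $1/12$ at $\zeta_0^2$ and $1/60$ at $\zeta_1^2$. Therefore $\mE N^2S=\frac1{24}+\frac1{12}(\frac16+\frac2{12}+\frac2{60})=\frac{13}{180}$, and
$$
\mathcal R(g)=1+(3\mE S^2-2\mE N^2S)g^4+O(g^6)=1+\frac{g^4}{180}+O(g^6).
$$
By continuity $\sup_g\mathcal R(g)>1$ also for $\varrho$ close to one.

Finally, if $\rho=0$ then OLS itself satisfies Assumption F, so Theorem~\ref{thm:fix} applies to $\hat\beta_{RRR}$. The loss thus requires long run correlation between noise and trends.

\section{Conclusions}\label{sec:concl}
In this paper the gain from a correct rank restriction has been examined uniformly in the coefficient matrix. Near the matrices at which the rank $c_y$ of the integrated block drops, the restriction passes the unit root bias on to coefficients that OLS estimates without asymptotic bias. The worst case cost can grow like $k/4$ for one coefficient and like $4k^2/27$ for a linear combination. Capping the weight in the SVD, or starting from the fully modified estimator, removes the cost and keeps the fixed parameter gain at the scale $\sqrt T$.

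The limits are taken sequentially, first in $T$ and then in $k$, and no rate is claimed for $\eta_k$. The uniform statements keep the law of the regressors fixed. Joint growth of $k$ and $T$, and regressors whose law changes with $b$, are not covered.

\appendix
\section{Proofs}\label{app:A}
Below $\|\cdot\|$ is the Euclidean or operator norm, $s_j(\cdot)$ is the $j$-th largest singular value and $\|\cdot\|_*$ is the sum of the singular values. The $L^p$ norm of a random variable is written $\|\cdot\|_p$, and $^\dagger$ denotes the Moore--Penrose inverse.

\subsection{Preliminary lemmas}
A bound of the following type is due to Vu, Chunikhina and Raich (2021). What matters here is that the largest singular value of $M$ does not enter.

\begin{lemma}\label{lem:svd}
Let $M$ have rank $n$, and let $P_1,P_2$ be the orthogonal projections on its column and row space. Let $\tilde M$ be a best approximation of rank at most $n$ to $M+\Delta$ in Frobenius norm. Then
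$$
\|\tilde M-M-P_1\Delta-(I-P_1)\Delta P_2\|\le8\|\Delta\|^2/s_n(M).
$$
\end{lemma}
\begin{proof}
The matrix $\tilde M$ is a truncated SVD of $M+\Delta$. Let $\tilde P_1,\tilde P_2$ project on the $n$ retained left and right singular vectors. Since $\|(I-\tilde P_1)(M+\Delta)\|=s_{n+1}(M+\Delta)\le\|\Delta\|$, we have $\|(I-\tilde P_1)M\|\le2\|\Delta\|$. Likewise $\|M(I-\tilde P_2)\|\le2\|\Delta\|$. The projections have equal rank, so
$$
\|\tilde P_1-P_1\|=\|(I-\tilde P_1)MM^\dagger\|\le2\|\Delta\|/s_n(M),
$$
and the same bound holds for $\tilde P_2-P_2$. Now
$$
M+\Delta-\tilde M=(I-\tilde P_1)MM^\dagger M(I-\tilde P_2)+(I-\tilde P_1)\Delta(I-\tilde P_2).
$$
The first term has norm at most $4\|\Delta\|^2/s_n(M)$. The second differs from $(I-P_1)\Delta(I-P_2)$ by at most the same amount.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $b_T$, $b$ and $P$ be as in Theorem~\ref{thm:lim}. Let $\tilde D_T$ be nonrandom positive diagonal matrices with $\tilde D_T^{-1}\to0$, and let the row space of $b_T\tilde D_T$ converge to a space with basis $G$. Suppose that, jointly,
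$$
X_T:=(\tilde\beta-b_T)\tilde D_T\tod\tilde X,\qquad J_T:=T\tilde D_T^{-1}K\tilde D_T^{-1}\tod\tilde J,
$$
where $\tilde J>0$ almost surely. Then
$$
(\cP(\tilde\beta,K)-b_T)\tilde D_T\tod P\tilde X+(I-P)\tilde X\tilde JG(G'\tilde JG)^{-1}G' .
$$
The same holds along subsequences.
\end{lemma}
\begin{proof}
Put $M=\hat\Sigma^{-1/2}b_T\tilde D_TJ_T^{1/2}$ and $\Delta=\hat\Sigma^{-1/2}X_TJ_T^{1/2}=O_P(1)$. By the definition of $\cP$, the matrix $\tilde M=\hat\Sigma^{-1/2}\cP(\tilde\beta,K)\tilde D_TJ_T^{1/2}$ is a best approximation to $M+\Delta$. Since $s_n(b_T)\to s_n(b)>0$,
$$
1/s_n(M)\le\|\hat\Sigma^{1/2}\|\,\|\tilde D_T^{-1}\|\,\|J_T^{-1/2}\|/s_n(b_T)=o_P(1).
$$
Further $P_1\to P$ in probability, and $P_2=J_T^{1/2}G_T(G_T'J_TG_T)^{-1}G_T'J_T^{1/2}$, where $G_T\to G$ are bases of the row spaces of $b_T\tilde D_T$. Apply Lemma~\ref{lem:svd}, multiply by $\hat\Sigma^{1/2}$ on the left and $J_T^{-1/2}$ on the right, and use the continuous mapping theorem.
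\end{proof}

The remaining lemmas concern a standard Brownian motion $B$ of dimension $k$. Let $\Pi_0$ be the projection in $L^2[0,1]$ on the deterministic terms, and put
$$
\bar B=(I-\Pi_0)B,\qquad S=\int\bar B\bar B',\qquad N=\int dB\,\bar B' .
$$
Let $\iota=1$ if there are no deterministic terms and $\iota=0$ otherwise.

\begin{lemma}\label{lem:kl}
(I) There are iid standard normal vectors $\xi_j\in\mR^k$, indexed by $j\ge1$ (by $j\ge0$ if there is a trend), and numbers $\lambda_l$, $o_{jl}$ with $\pi(l-\frac12)\le\lambda_l^{-1/2}\le\pi(l+\frac32)$ and $\sum_jo_{jl}^2=1$ for $l\ge1$, such that in $L^2$
$$
S=\sum_{l\ge1}\lambda_l\xi_l\xi_l',\qquad N=-\tfrac12I+\iota S+N^\circ,\qquad
N^\circ=\sum_{l\ge1}\sum_{j\ne l}\sqrt{\lambda_l}\,o_{jl}\,\xi_j\xi_l' .
$$
(II) Let $S_j=S-\lambda_j\xi_j\xi_j'$. For each $p$ the $L^p$ norms of $\|S_j^{-1}\|$ and $\|S^{-1}\|$ are $O(k)$, uniformly in $j\ge1$.
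\end{lemma}
\begin{proof}
(I) Let $V\psi(t)=\int_0^t\psi$ and $\bar V=(I-\Pi_0)V$. Take an SVD $\bar V\psi_l=\sqrt{\lambda_l}\phi_l$, $l\ge1$. The $\psi_l$ form an orthonormal basis, once the kernel element $\psi_0=1$ is added in the case with a trend. We have $s_l(V)=1/(\pi(l-\frac12))$. As $\Pi_0$ has rank at most two, $s_{l+2}(V)\le s_l(\bar V)\le s_l(V)$, which gives the bounds on $\lambda_l$. Put $\xi_j=\int\psi_j\,dB$ and $o_{jl}=\int\psi_j\phi_l$. Then $\bar B=\sum\sqrt{\lambda_l}\,\xi_l\phi_l$, and the formula for $S$ follows.

If $f$ runs through an orthonormal basis of the deterministic terms, then
$$
N=\int dB\,B'-\sum_f\Big(\int f\,dB\Big)\Big(\int fB\Big)',\qquad
\mE N=-\frac12\sum_f\Big(\int f\Big)^2I=-\frac{1-\iota}2\,I .
$$
The centered matrix $N-\mE N$ is the double Wiener--It\^o integral of the kernel of $\bar V$. Expanding this kernel in the basis $\psi_j\otimes\psi_l$ gives
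$$
N-\mE N=\sum_{j,l}\sqrt{\lambda_l}\,o_{jl}\,(\xi_j\xi_l'-\delta_{jl}I).
$$
It remains to evaluate the terms with $j=l$.

If $\iota=1$, then $\psi_l(t)=\sqrt2\cos((l-\frac12)\pi t)$ and $\sqrt{\lambda_l}\,o_{ll}=\int\psi_lV\psi_l=\frac12(\int\psi_l)^2=\lambda_l$. Since $\sum\lambda_l=\frac12$, these terms add up to $S-\frac12I$.

If $\iota=0$, let $\mathcal J\psi(t)=\psi(1-t)$. Then $V\mathcal J\psi=\int\psi-\mathcal JV\psi$. The operator $I-\Pi_0$ commutes with $\mathcal J$ and annihilates constants, so $\bar V\mathcal J=-\mathcal J\bar V$. Hence each $\psi_l$ can be chosen even or odd about $\frac12$, and $\phi_l$ has the opposite parity. Thus $o_{ll}=0$.

(II) We have $S\ge S_j\ge\lambda_{2k+1}\Gamma\Gamma'$, where $\Gamma$ is a $k\times2k$ standard Gaussian matrix built from vectors $\xi_l$ with $1\le l\le2k+1$, $l\ne j$. For $k\ge2$, Proposition A.3 of Halko, Martinsson and Tropp (2011) gives
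$$
\mP(\|\Gamma^\dagger\|\ge t)\le\Big(\frac{e\sqrt{2k}}{(k+1)t}\Big)^{k+1},\qquad\text{so that}\qquad
\mP(\sqrt k\|\Gamma^\dagger\|\ge t)\le(4/t)^{k+1}.
$$
As $\lambda_{2k+1}^{-1}=O(k^2)$, the claim follows for $k\ge2p$. For smaller $k$, note that $S_j$ is a principal submatrix of its counterpart in any larger dimension.
\end{proof}

Next let $Q=\diag(q_1,\dots,q_k)\ge0$, and let $C$ be a $k\times k$ matrix with $\|C\|_{Fr}\le1$ and $\rank C\le\nu$. Both are nonrandom. Let $P_C$ project on the column space of $C$, and define
$$
R=(S+Q)^{-1},\qquad H=RQ^{1/2}C',\qquad \Xi(C,Q)=\tr(NH).
$$
The matrix $\Theta=Q^{1/2}RQ^{1/2}$ lies between $0$ and $I$, and $Q^{1/2}RSRQ^{1/2}=\Theta-\Theta^2\le\frac14I$. Together with $H=HP_C$ and the Cauchy--Schwarz inequality this yields
\begin{equation}\label{eq:H}
\tr(H'SH)\le\tfrac14,\qquad\|H\|^2\le\|S^{-1}\|,\qquad(\tr H)^2\le\tr(P_CR).
\end{equation}
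Changing the sign of one coordinate of $B$ shows that $\mE R$ is diagonal.

\begin{lemma}\label{lem:drift}
Uniformly in $k$, $\nu$, $C$ and $Q$,
$$
\|\Xi(C,Q)+\tfrac12\tr H\|_2=O\big(\sqrt{\nu+\log k}\big),\qquad\|\Xi(C,Q)\|_2=O\big(\sqrt{\nu k}\big).
$$
If $\iota=0$, then $\mE NR=-\frac12\mE R$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:kl}, $\Xi+\frac12\tr H=\iota\tr(SH)+\tr(N^\circ H)$. For the first term,
$$
(\tr SH)^2=(\tr P_CSH)^2\le\tr(P_CS)\tr(H'SH).
$$
This has expectation at most $\nu/8$, because $\mE S\le\frac12I$.

Multiplying the $\xi_j$ by independent random signs preserves their joint law and leaves $S$, $R$ and $H$ unchanged. Averaging over the signs shows that $\mE N^\circ R=0$, which is the last claim. It also shows that terms of $\tr(N^\circ H)$ belonging to different unordered pairs $\{j,l\}$ are orthogonal. Applying this to finite partial sums and using Fatou's lemma gives
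$$
\mE(\tr N^\circ H)^2\le2\,\mE\sum_l\sum_{j\ne l}\lambda_lo_{jl}^2(\xi_l'H\xi_j)^2
\le2\,\mE\sum_l\lambda_l\|H'\xi_l\|^2\chi_l,\qquad\chi_l:=\sum_jo_{jl}^2\|P_C\xi_j\|^2 .
$$
Each $\chi_l$ is a convex combination of chi-square variables with at most $\nu$ degrees of freedom. By Jensen's inequality $\mE e^{\chi_l/4}\le2^{\nu/2}$, and therefore $\mE\max_{l\le k^2}\chi_l\le8\log k+2\nu$. Since $\sum_l\lambda_l\|H'\xi_l\|^2=\tr(H'SH)\le\frac14$, the terms with $l\le k^2$ contribute $O(\nu+\log k)$.

For the other terms, H\"older's inequality and Lemma~\ref{lem:kl} (II) give $\mE[\|S^{-1}\|\,\|\xi_l\|^2\chi_l]=O(k^2\nu)$, while $\sum_{l>k^2}\lambda_l=O(k^{-2})$. They contribute $O(\nu)$, and the first bound is proved. The second follows from it and from $\mE(\tr H)^2\le\nu\,\mE\|S^{-1}\|$.
\end{proof}

For $0<\epsilon<1$, call $Q$ \emph{$\epsilon$-regular} if at least $\epsilon k$ of its diagonal entries satisfy $q_i\le1/(\epsilon k)$. In the next two lemmas $k$ exceeds a threshold depending only on $\epsilon$, and the constants depend only on $\epsilon$.

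\begin{lemma}\label{lem:reg}
Let $Q$ be $\epsilon$-regular. There is a number $\sigma=\sigma(Q)>0$ such that, with $\alpha_i=q_i/(q_i+\sigma)$,
\begin{equation}\label{eq:de}
\mE R_{ii}=\frac{1+O(k^{-1/2})}{q_i+\sigma},\qquad4\sigma\Big(k-\sum_{i=1}^k\alpha_i\Big)=1+O(k^{-1/2}),
\end{equation}
and
\begin{equation}\label{eq:conc}
\Big\|\,\Xi(C,Q)+\Big(k-\sum_{i=1}^k\alpha_i\Big)^{1/2}\sum_{i=1}^kC_{ii}\sqrt{\alpha_i(1-\alpha_i)}\,\Big\|_2=O\big(\sqrt{\nu+\log k}\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $\vartheta\lesssim a$ if $\|\vartheta\|_p=O(a)$ for each fixed $p$ and all large $k$, uniformly in $j$, $Q$ and $C$. By H\"older's inequality such bounds can be multiplied. Only finitely many values of $p$ are needed. For $j\ge1$ put
$$
R_j=(S_j+Q)^{-1},\qquad\tau_j=\xi_j'R_j\xi_j,\qquad\omega_j=\frac{\lambda_j}{1+\lambda_j\tau_j},\qquad\mu_j=\min(j^{-2},k^{-2}).
$$
Then $\sum\mu_j=O(k^{-1})$ and $\sum\mu_j^2=O(k^{-3})$. The matrix $R_j$ is independent of $\xi_j$, and $\|R_j\|\lesssim k$ by Lemma~\ref{lem:kl} (II). The Sherman--Morrison formula gives
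\begin{equation}\label{eq:sm}
R_j-R=\omega_jR_j\xi_j\xi_j'R_j,\qquad\lambda_jR\xi_j=\omega_jR_j\xi_j .
\end{equation}

\emph{Step 1: $1/\tau_j\lesssim k^{-2}$ and $\omega_j\lesssim\mu_j$.} Consider the vectors that are supported on the coordinates with $q_i\le1/(\epsilon k)$ and orthogonal to all $\xi_l$ with $1\le l\le\epsilon k/2$, $l\ne j$. They form a space of dimension at least $\epsilon k/2$ which is independent of $\xi_j$. Let $v$ be the projection of $\xi_j$ on this space, normalized to length one. Then $(v'\xi_j)^2$ is chi-square with at least $\epsilon k/2$ degrees of freedom, so $(v'\xi_j)^{-2}\lesssim k^{-1}$. Further $v'Qv\le1/(\epsilon k)$, and
$$
v'S_jv=\sum_{l>\epsilon k/2,\ l\ne j}\lambda_l(v'\xi_l)^2\lesssim k^{-1},
$$
because $v$ is independent of the $\xi_l$ in this sum. The inequality $(v'\xi_j)^2\le\tau_j\,v'(S_j+Q)v$ now gives the first claim. The second follows from $\omega_j\le\min(\lambda_j,1/\tau_j)$.

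\emph{Step 2: variances.} The Efron--Stein inequality states that $\Var\vartheta\le\sum_j\mE(\vartheta-\vartheta_j)^2$ whenever $\vartheta$ is a square integrable function of the $\xi_j$ and $\vartheta_j$ does not depend on $\xi_j$. If a matrix $M$ is independent of $\xi_j$ and $\|M\|_*\lesssim a$, then its SVD shows that $\xi_j'M\xi_j\lesssim a$. We have
$$
\|R_j^2\|_*\lesssim k^3,\qquad\|R_jQ^{1/2}C'R_j\|_*\le\|R_j\|^{3/2}\|C\|_*\lesssim k^{3/2}\sqrt\nu .
$$
By \eqref{eq:sm}, $\tr R_j-\tr R\lesssim\mu_jk^3$ and $\tr(R_jQ^{1/2}C')-\tr H\lesssim\mu_jk^{3/2}\sqrt\nu$. Hence
\begin{equation}\label{eq:var}
\Var(\tr R)=O(k^3),\qquad\Var(\tr H)=O(\nu).
\end{equation}

\emph{Step 3: the number $\sigma$.} Let $\tau=\mE\tr R=O(k^2)$. In the decomposition
$$
\tau_j-\tau=(\tau_j-\tr R_j)+(\tr R_j-\tr R)+(\tr R-\tau)
$$
the first term has second moment $2\mE\tr R_j^2=O(k^3)$. With Step 2 this gives $\|\tau_j-\tau\|_2=O(k^{3/2})$. Since $\mE\tau_j\ge1/\mE\tau_j^{-1}$, Step 1 shows that $\tau$ is of exact order $k^2$. Put
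$$
\bar\omega_j=\frac{\lambda_j}{1+\lambda_j\tau}=O(\mu_j),\qquad\sigma=\sum_{j\ge1}\bar\omega_j .
$$
The bounds on $\lambda_j$ give $\sigma=\int_0^\infty(\pi^2x^2+\tau)^{-1}dx+O(1/\tau)=1/(2\sqrt\tau)+O(1/\tau)$. Thus
\begin{equation}\label{eq:st}
4\sigma^2\tau=1+O(k^{-1}).
\end{equation}

\emph{Step 4: means.} Fix $i$ and let $\upsilon_j=(R_j\xi_j)_i(\xi_j)_i$, so that $\upsilon_j\lesssim k$. By \eqref{eq:sm} the $(i,i)$ entry of $R(S+Q)=I$ reads
$$
1=q_iR_{ii}+\sum_j\omega_j\upsilon_j .
$$
We have $\mE\upsilon_j=\mE(R_j)_{ii}=\mE R_{ii}+\mE[\omega_j(R_j\xi_j)_i^2]=\mE R_{ii}+O(1)$. Moreover $|\omega_j-\bar\omega_j|=\omega_j\bar\omega_j|\tau_j-\tau|$, so
$$
\sum_j\mE|(\omega_j-\bar\omega_j)\upsilon_j|\le\sum_j\bar\omega_j\|\omega_j\|_4\|\tau_j-\tau\|_2\|\upsilon_j\|_4=O\Big(k^{5/2}\sum_j\mu_j^2\Big)=O(k^{-1/2}).
$$
As $\sigma=O(k^{-1})$, taking expectations yields $1=(q_i+\sigma)\mE R_{ii}+O(k^{-1/2})$. This is the first part of \eqref{eq:de}. Summing over $i$ gives $\sigma\tau=(1+O(k^{-1/2}))\sum_i(1-\alpha_i)$, and \eqref{eq:st} gives the second part.

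Finally $\frac12\mE\tr H=\frac12\sum_iC_{ii}\sqrt{q_i}\,\mE R_{ii}$, and by \eqref{eq:de}
$$
\tfrac12\sqrt{q_i}\,\mE R_{ii}=(1+O(k^{-1/2}))\sqrt{\frac{\alpha_i(1-\alpha_i)}{4\sigma}}=\Big(k-\sum_l\alpha_l\Big)^{1/2}\sqrt{\alpha_i(1-\alpha_i)}+O(1).
$$
Since $\sum_i|C_{ii}|\le\|C\|_*\le\sqrt\nu$, \eqref{eq:conc} follows from \eqref{eq:var} and Lemma~\ref{lem:drift}.
\end{proof}

\begin{lemma}\label{lem:irr}
If $Q$ is not $\epsilon$-regular, then $\|\Xi(C,Q)\|_2\le(3\sqrt\epsilon\,\nu k)^{1/2}+O(\sqrt{\nu+\log k})$.
\end{lemma}
\begin{proof}
Choose $\lceil\epsilon k\rceil$ coordinates that include all those with $q_i\le1/(\epsilon k)$. Let $\tilde Q$ be diagonal, with entries $0$ at these coordinates and $1/(\epsilon k)$ elsewhere. Then $\tilde Q\le Q$, and $\tilde Q$ is $\epsilon$-regular. Write $\sigma(\tilde Q)=\tilde\sigma=1/(4k\delta)$. The second part of \eqref{eq:de} gives, as $k\to\infty$,
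$$
\delta=\frac{1+o(1)}k\sum_i\frac{\tilde\sigma}{\tilde q_i+\tilde\sigma}\le(1+o(1))\Big(\epsilon+\frac\epsilon{4\delta}\Big).
$$
Hence $\delta\le2\sqrt\epsilon$ for large $k$. The first part of \eqref{eq:de} gives $\mE R\le\mE(S+\tilde Q)^{-1}\le(1+o(1))\,4k\delta I$. By \eqref{eq:H}, $\frac14\mE(\tr H)^2\le3\sqrt\epsilon\,\nu k$ for large $k$. Now apply Lemma~\ref{lem:drift}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lim}}
(I) Apply Lemma~\ref{lem:conv} with \eqref{eq:ols}, and note that $XJ=[N^\Pi,Z]$.

(II) Extend a basis of $\cL\cap(\mR^{c_r}\times\{0\})$ to a basis $G$ of $\cL$, and define $\Gamma_T$ by
$$
G=\begin{bmatrix}G_{11}&G_{12}\\0&G_{02}\end{bmatrix},\qquad
\Gamma_T=\begin{bmatrix}G_{11}&T^{-1/2}G_{12}\\0&G_{02}\end{bmatrix}.
$$
Both $G_{11}$ and $G_{02}$ have full column rank. Let the columns of $O$ be a basis of the range of $P$, and put $b_T=O\Gamma_T'$. Then $b_T$ and its limit have rank $n$. Since $D_T\Gamma_T=G\diag(TI,T^{1/2}I)$, the row space of $b_TD_T$ equals $\cL$ for all $T$.

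(III) Let $\cL_1$ be the projection of the row space of $b$ on the first $c_r$ coordinates. Let $\cL_0$ consist of those $w$ for which $(0,w)$ lies in this row space. The dimensions are $c_y(b)$ and $n-c_y(b)$. Let $\cL$ be any limit point of the row spaces of $b_TD_T$.

If $(v,w)$ is in the row space of $b$, it is a limit of vectors $(v_T,w_T)$ in the row spaces of $b_T$. Since $T^{-1}D_T(v_T,w_T)\to(v,0)$, we get $\cL\supset\cL_1\times\{0\}$. The spaces $\cL_{0,T}$ defined from $b_T$ have the same dimension as $\cL_0$, and their limit points are contained in $\cL_0$. Hence they converge to $\cL_0$. As $D_T$ leaves $\{0\}\times\cL_{0,T}$ invariant, $\cL\supset\{0\}\times\cL_0$. Counting dimensions gives $\cL=\cL_1\times\cL_0$. A block diagonal $G$ in \eqref{eq:Y} gives the stated form of $Y_{P,\cL}$.

(IV) We first bring \eqref{eq:Y} into a canonical form. Choose an orthonormal basis $G$ of $\cL$ for which $G_1'G_1$ is diagonal. Then $G_0'G_0=I-G_1'G_1$ is diagonal too. After reordering and rescaling, the basis consists of vectors
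\begin{equation}\label{eq:basis}
(e_i,\sqrt{q_i}f_i),\quad i\le h,\qquad\text{and}\qquad(0,f_i),\quad h<i\le n .
\end{equation}
Here $q_i\ge0$ and the $e_i$ are orthonormal. We set $f_i=0$ if $i\le h$ and $q_i=0$, and the other $f_i$ are orthonormal. Put $E=[e_1,\dots,e_h]$, $F=[f_1,\dots,f_h]$, $Q_1=\diag(q_1,\dots,q_h)$ and
$$
B=\begin{bmatrix}E'W_r\\W_u\end{bmatrix},\qquad Q=\diag(Q_1,0_{c_u\times c_u}),\qquad\rho_B=[\rho_rE,\rho_u].
$$
Then $B$ is a standard Brownian motion of dimension $h+c_u\le k$. Let $S$, $N$ and $R$ refer to this $B$ and $Q$. By partitioned inversion the leading $h\times h$ block of $R$ is $R_{[h]}=(E'S^\Pi E+Q_1)^{-1}$, and the first $h$ entries of $\bar B'R$ are $(W^\Pi)'ER_{[h]}$. Also $G_1(G'JG)^{-1}G_0'=ER_{[h]}Q_1^{1/2}F'$.

Write $U=\rho_BB+U^\perp$, where $U^\perp$ is a Brownian motion independent of $B$ with variance at most $I$. Then
\begin{equation}\label{eq:canon}
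Y_{P,\cL}=PZ+(I-P)Z\Theta_0+(I-P)\Big(\rho_BN+\int dU^\perp\bar B'\Big)RQ^{1/2}[F,0]',
\end{equation}
where $\Theta_0=G_0(G'JG)^{-1}G_0'$ satisfies $0\le\Theta_0\le I$. The last term is absent if $h=0$.

The terms containing $Z$ or $U^\perp$ have mean zero. With an intercept, Lemma~\ref{lem:drift} gives $\mE NR=-\frac12\mE R$. Since $\mE R$ is diagonal, $\rho_u$ drops out and $\mE Y_{P,\cL}=-\frac12(I-P)\rho_rE\,(\mE R_{[h]})\,Q_1^{1/2}F'$, as claimed. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Reduction to the limit problem}
We have
\begin{equation}\label{eq:sup}
\kappa(A)=\sup_{P,\cL}\mE[\tr(A_0'Y_{P,\cL})]^2 .
\end{equation}
For ``$\le$'', fix $\cB$ and $c$, and take sample sizes and parameters along which the upper limit in \eqref{eq:kappa} is approached. Along a subsequence the parameters and the row spaces converge, and Theorem~\ref{thm:lim} (I) applies. For ``$\ge$'', let $\cB$ consist of the sequence of Theorem~\ref{thm:lim} (II) and its limit, and let $c\to\infty$.

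Fix $P$ and $\cL$. In the notation of \eqref{eq:canon} put $A_*=(I-P)A_0[F,0]$ and $C=\rho_B'A_*$. Then
\begin{equation}\label{eq:red}
\tr(A_0'Y_{P,\cL})=\Xi(C,Q)+\Xi_0,\qquad\mE\,\Xi_0^2\le5/4 .
\end{equation}
Indeed, given $(U,W)$, the part of $\Xi_0$ containing $Z$ is centered normal with variance $\|PA_0\|_{Fr}^2+\|(I-P)A_0\Theta_0\|_{Fr}^2\le1$. Given $B$, the part containing $U^\perp$ is centered normal with variance at most $\tr(A_*Q^{1/2}RSRQ^{1/2}A_*')\le\frac14$.

Let $h_+$ be the number of positive $q_i$. Then $h_+\le h\le\min(n,c_r)$. Also $h_++n-h\le m_0$, which implies $h_+\le m_r-n$. Hence $\rank C\le\nu$. Since $\|\rho_B\|\le1$, we have $\|C\|_{Fr}\le1$. The leading $h\times h$ block of $C$ is $E'\rho_r'(I-P)A_0F$. Consequently:
\begin{quote}
$(\ast)$ The principal submatrix of $C$ on the indices with $q_i>0$ has rank at most $\nu$, and its singular values are bounded by $\gamma_1,\dots,\gamma_\nu$ respectively.
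\end{quote}

\subsubsection{The upper bound}
It suffices to bound $\|\Xi(C,Q)\|_2$ under these conditions when $B$ has dimension exactly $k$. For if $h+c_u<k$, add independent coordinates to $B$ and replace $(C,Q)$ by $(\diag(C,0),\diag(Q,qI))$. The conditions on $C$, including $(\ast)$, are preserved. As $q\to\infty$ the new variable $\Xi$ converges almost surely to the old one, so Fatou's lemma transfers the bound.

Fix $\epsilon$ and let $k$ be large. Suppose that $Q$ is $\epsilon$-regular, and order the coordinates so that $\alpha_i(1-\alpha_i)$ is nonincreasing. Note that $\alpha_i=0$ if $q_i=0$. Von Neumann's trace inequality and $(\ast)$ give
$$
\Big|\sum_{i=1}^kC_{ii}\sqrt{\alpha_i(1-\alpha_i)}\Big|\le\sum_{i=1}^\nu\gamma_i\sqrt{\alpha_i(1-\alpha_i)} .
$$
Since $k-\sum_{i\le k}\alpha_i\le k-\sum_{i\le\nu}\alpha_i$, the centering term in \eqref{eq:conc} is at most $\Phi(A,P)^{1/2}$ in absolute value. If $Q$ is not $\epsilon$-regular, Lemma~\ref{lem:irr} applies. In both cases \eqref{eq:red} yields
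\begin{equation}\label{eq:up}
\|\tr(A_0'Y_{P,\cL})\|_2\le\Phi(A,P)^{1/2}+(3\sqrt\epsilon\,\nu k)^{1/2}+O\big(\sqrt{\nu+\log k}\big),
\end{equation}
with a constant depending only on $\epsilon$.

\subsubsection{The least favorable subspace}
Fix $P$, and let $\alpha^*$ attain the maximum in \eqref{eq:Phi}. Replacing an entry $\alpha_i^*>\frac12$ by $1-\alpha_i^*$ does not decrease the objective, so we may assume $\alpha_i^*\le\frac12$. Set $\alpha_i^*=0$ for $\nu<i\le k$, and put
$$
\sigma^*=\frac1{4(k-\sum_i\alpha_i^*)}\le\frac1{2k},\qquad q_i=\frac{\sigma^*\alpha_i^*}{1-\alpha_i^*}\le\sigma^* .
$$
Take $h=\min(n,c_r)$. For $i\le\nu$ let $e_i$ and $f_i$ be left and right singular vectors of $\rho_r'(I-P)A_0$ belonging to $\gamma_i$. Complete them to orthonormal systems $e_1,\dots,e_h$ and $f_1,\dots,f_\nu,f_{h+1},\dots,f_n$. The latter requires $\nu+n-h\le m_0$. If $h=n$ this follows from $\nu\le\rank A_0\le m_0$, and if $h=c_r$ from $\nu\le m_r-n$.

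Let $\cL$ be spanned by the vectors \eqref{eq:basis}. Then $B$ has dimension $k$, the matrix $Q$ is $\frac12$-regular, and $C_{ii}=\gamma_i$ whenever $q_i>0$. To locate $\sigma=\sigma(Q)$ consider
$$
\varphi(x)=4x\sum_{i=1}^k\frac x{q_i+x},\qquad x>0 .
$$
We have $\varphi(\sigma^*)=1$, and $\varphi(\sigma)=1+O(k^{-1/2})$ by \eqref{eq:de}. Since $\varphi(x)/x$ is nondecreasing, $\sigma/\sigma^*$ lies between $1$ and $\varphi(\sigma)$. Hence $\alpha_i$ and $1-\alpha_i$ agree with $\alpha_i^*$ and $1-\alpha_i^*$ up to factors $1+O(k^{-1/2})$. The centering term in \eqref{eq:conc} therefore equals
$$
\Phi(A,P)^{1/2}(1+O(k^{-1/2}))=\Phi(A,P)^{1/2}+O(\sqrt\nu).
$$
Together with \eqref{eq:red} this proves (II) for $k$ above a numerical threshold. For the remaining $k$ the left hand side of (II) is bounded by Lemma~\ref{lem:drift}.

To obtain (I), let $\eta_k$ be the supremum of $|\kappa(A)-\max_P\Phi(A,P)|/(\nu k)$ over all models with the given $k$ and all $A$. It is finite by \eqref{eq:sup}, \eqref{eq:red} and Lemma~\ref{lem:drift}. By \eqref{eq:sup}, \eqref{eq:up} and (II), for every $\epsilon$ and all large $k$,
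$$
\frac{|\kappa(A)^{1/2}-\max_P\Phi(A,P)^{1/2}|}{\sqrt{\nu k}}\le(3\sqrt\epsilon)^{1/2}+O\Big(\sqrt{\frac{1+\log k}k}\Big).
$$
Since $\Phi\le\nu k/4$, letting first $k\to\infty$ and then $\epsilon\to0$ shows that $\eta_k\to0$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:fix}}
Let $b_T\to b$ in $\cM_n$. We show that every subsequence has a further subsequence along which $\sqrt T(\hat\beta-b_T)\tod[0,Y]$, where, given $W$, $\operatorname{vec}Y$ is centered normal with variance at most $I$.

For $\hat\beta_{CAP}$ take $\tilde D_T=\sqrt T\diag(\sqrt{a_T}I_{c_r},I_{m_0})$ and $K=(\hat M^{-1}+a_T^{-1}\Omega)^{-1}$. Then $\tilde D_TD_T^{-1}\to\diag(0,I)$. By \eqref{eq:ols}, $(\hat\beta_{OLS}-b_T)\tilde D_T\tod[0,Z]$ and
$$
T^{-1}\tilde D_TK^{-1}\tilde D_T=T^{-1}\tilde D_T\hat M^{-1}\tilde D_T+(Ta_T)^{-1}\tilde D_T\Omega\tilde D_T\to\diag(0,I)+\diag(\Omega_{11},0)
$$
in probability, where $\Omega_{11}$ is the leading $c_r\times c_r$ block of $\Omega$. Along a subsequence on which the row space of $b_T\tilde D_T$ converges, Lemma~\ref{lem:conv} applies with $\tilde J=\diag(\Omega_{11}^{-1},I)$. It gives
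$$
Y=PZ+(I-P)ZG_0(G'\tilde JG)^{-1}G_0' .
$$
The matrix $G_0(G'\tilde JG)^{-1}G_0'$ is nonrandom and lies between $0$ and $I$. Thus $Y$ is the image of $Z$ under a linear contraction in Frobenius norm, which proves the claim.

For $\hat\beta^+_{RRR}$, Lemma~\ref{lem:conv} applies with $D_T$, $X^+$ and $J$. The limit can be written as
$$
\big[P\Delta+(I-P)\Delta P_2\big]J^{-1/2},\qquad\Delta=X^+J^{1/2},\qquad P_2=J^{1/2}G(G'JG)^{-1}G'J^{1/2}.
$$
The processes $U^+$ and $W$ are independent. Given $W$, the columns of $\Delta$ are therefore independent centered normal vectors with variance $I-\rho\rho'$ or $I$. The map $\Delta\mapsto P\Delta+(I-P)\Delta P_2$ is an orthogonal projection depending only on $W$, and $J^{-1/2}$ leaves the last $m_0$ columns unchanged. This proves the claim in the second case.

For fixed $b$, the argument for Theorem~\ref{thm:lim} (III) shows that the limiting row space is $\cL_1\times\cL_0$ under both scalings. With a block diagonal $G$ both formulas reduce to $Y=PZ+(I-P)ZP_0$, which is (I).

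The inequality of Anderson (1955) implies that a centered normal vector gives a symmetric convex set at least as much probability as does a centered normal vector with larger variance matrix. Applied to the sublevel sets of $\ell$, conditionally on $W$, it gives $\mE\ell([0,Y])\le\mE\ell([0,Z])$. The subsequence argument used for \eqref{eq:sup} then proves (II). \hfill$\Box$

\section{Collection of notation}\label{app:B}
\begin{tabular}{ll}
$c_r$, $m_0$ & numbers of integrated and stationary directions of $z_t^r$\\
$c_u$ & number of integrated directions of $z_t^u$\\
$c_y(b)$ & rank of the first $c_r$ columns of $b$\\
$k$, $\nu$ & effective number of trends and effective rank, see \eqref{eq:knu}\\
$D_T$ & $\diag(TI_{c_r},T^{1/2}I_{m_0})$\\
$U$, $W$, $\rho$ & Brownian motions of noise and trends, and their correlation\\
$J$, $X$, $Z$ & limits for the unrestricted regression, see \eqref{eq:ols}\\
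$P$ & projection on the column space of $b$\\
$\cL$, $G$ & limit of the row space of $b_TD_T$, and a basis of it\\
$Y_{P,\cL}$ & limit of the RRR error in the stationary directions, see \eqref{eq:Y}\\
$\kappa(A)$, $\Phi(A,P)$ & worst case ratio and its leading term, see \eqref{eq:kappa} and \eqref{eq:Phi}\\
$S$, $N$, $R$ & $\int\bar B\bar B'$, $\int dB\,\bar B'$ and $(S+Q)^{-1}$\\
$H$, $\Xi(C,Q)$ & $RQ^{1/2}C'$ and $\tr(NH)$
\end{tabular}

\end{document}
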